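# Minimax Estimation of Lévy Densities from Discrete Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueroa-López (2009) showed that a bounded Lévy density of smoothness $\alpha$ can be estimated on a compact interval away from the origin with squared $L^2$ risk of order $T^{-2\alpha/(2\alpha+1)}$, from sufficiently frequent observations on $[0,T]$. He also showed that this order cannot be improved by observing the whole path. We give a short proof of both statements, for the same estimators and smoothness classes. The upper bound comes from two applications of Dynkin's formula. The sampling mesh it requires depends on the process, and $T^{-5}$ suffices when the density is bounded near the interval. For the lower bound, a smooth partition of unity reduces the problem to the comparison of two Poisson random variables. One prior then serves all points of the interval, so the pointwise and integrated bounds follow together.

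*AMS subject classifications:* Primary 62G05; secondary 62G20, 60G51.

*Keywords and phrases:* Lévy processes, method of sieves, minimax risk.

**Contents.** 1. Introduction. 2. First Properties of the Estimators. 3. Choosing the Sieve. 4. Minimax Risk for Smooth Lévy Densities. Appendix A: Technical Proofs.

## 1. Introduction

### 1.1. Motivation and Background

Lévy processes are the basic continuous-time models for quantities, such as log-prices, that move both by diffusion and by jumps. The law of such a process $X$ is determined by a triplet $(\gamma,\sigma^2,\nu)$ through

$$
\log \mathbb E\,e^{i\xi X_1}=i\gamma\xi-\frac{\sigma^2\xi^2}{2}+\int\left(e^{i\xi z}-1-i\xi z\mathbf 1_{\{|z|\le1\}}\right)\nu(dz);
$$

see [13]. We assume throughout that $\nu(dz)=s(z)\,dz$. The *Lévy density* $s$ describes how often jumps of each size occur. A discrete sample does not reveal the jumps, so one must ask how much accuracy is lost by using increments instead.

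Figueroa-López and Houdré [7] estimated $s$ from a continuous record by Grenander's method of sieves [9]. The main result of Figueroa-López [5] is that sieve estimators built from frequent discrete observations attain the minimax rate of the continuous record. It consists of an upper bound (Proposition 3.5 there, with the sampling conditions of Lemma 3.1 and Proposition 3.7) and a lower bound (Theorem 4.1, Corollary 4.2 and Remark 4.3). We reprove all of these. The central limit theorems and the data-driven method of [5] are not considered here; for adaptive estimation, see [15].

### 1.2. The Statistical Problem

Fix a window $D=[a,b]$ with $0<a<b<\infty$. Negative windows are handled by replacing $X$ with $-X$. Write $\|\cdot\|$ for the norm of $L^2(D)$.

Fix $\alpha,R,L>0$ and $p\in[2,\infty]$. Put $r=\lfloor\alpha\rfloor+1$, let $\Delta_v^r$ be the $r$-th forward difference with step $v$, and set

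$$
|f|_{\alpha,p}=\sup_{v>0}v^{-\alpha}\|\Delta_v^rf\|_{L^p([a,b-rv])}.
$$

We use the two classes of [5].

- The Besov class $\Theta(R,L)$ consists of the Lévy densities with $\|s\|_{L^\infty(D)}<R$ and $|s|_{\alpha,p}<L$.
- The Hölder class $\Theta_\alpha(L)$ consists of the Lévy densities having $q=\lceil\alpha\rceil-1$ derivatives on $D$, with $|s^{(q)}(x)-s^{(q)}(y)|\le L|x-y|^{\alpha-q}$ for $x,y\in D$.

For a time horizon $T\ge1$, let

$$
\psi_T=T^{-\alpha/(2\alpha+1)},\qquad m_T=\lfloor T^{1/(2\alpha+1)}\rfloor .
$$

### 1.3. The Sieve Estimators and the Results

The process is observed along a partition $\pi:0=t_0<\dots<t_n=T$ with mesh $\bar\pi=\max_i(t_i-t_{i-1})$. Fix an integer $k>\alpha-1$. Divide $[a,b)$ into $m$ cells $[y_0,y_0+h)$ of length $h=(b-a)/m$. Let $\mathcal S_{k,m}$ be the space of functions that are polynomials of degree at most $k$ on each cell and vanish elsewhere. Given an orthonormal basis $\mathcal G$ of this space, the *projection estimator* is

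$$
\hat s_m=\sum_{\varphi\in\mathcal G}\hat\beta(\varphi)\varphi,\qquad
\hat\beta(\varphi)=\frac1T\sum_{i=1}^n\varphi(X_{t_i}-X_{t_{i-1}}).
\tag{1.1}
$$

It does not depend on the choice of $\mathcal G$. We prove the following.

**Upper bound** (Theorem 3.3 and Corollary 3.4). For $s\in\Theta(R,L)$, the risk of $\hat s_{m_T}$ is at most $C\psi_T^2$ once $\bar\pi$ is below a critical mesh. The constant $C$ is uniform over the class, while the critical mesh depends on the process, as it does in [5]. If $s$ is also bounded near $D$, then $\bar\pi\le T^{-5}$ suffices, with a constant depending on that bound and on the size of the triplet.

**Lower bound** (Theorem 4.1 and Corollary 4.2). On either class, no estimator based on the whole path improves on the order $\psi_T$, at any point of $D$ or in $L^2(D)$. This holds even when $\gamma$ and $\sigma$ are known.

The upper bound in [5] splits $X$ into small and large jumps, conditions on the number of large jumps, and invokes a tail inequality for the small ones. That route gives the explicit mesh $T^{-T/\rho}$, for a constant $\rho$. Refinements of it give sharper small-time estimates under further hypotheses [4, 6]. In particular, [6] allows the mesh $T^{-1}$ when $s$ is Lipschitz near $D$ and bounded away from the origin. We do not seek the best mesh, and we use neither the splitting nor the tail inequality. Instead we apply the iterated Dynkin formula to a smoothed indicator. This device comes from Figueroa-López and Houdré [8, Section 4], who remove the smoothing in a limit and need $s$ to be smooth. Keeping the smoothing width positive avoids both steps.

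The lower bound in [5] follows [10, 11]: it computes a likelihood on path space and verifies local asymptotic normality. A shorter standard route uses the methods of Le Cam [12] and Assouad [1]; see [14, Chapter 2] and, for Poisson processes, Birgé [2, Section 2.3]. That route needs the likelihood of a Poisson process, a transfer to Lévy paths, and separate families for pointwise and integrated losses.

We keep Le Cam's inequality and Assouad's pairing of the vertices of a cube, but replace the usual disjoint bumps by a partition of unity. Changing one coordinate then changes only the law of one Poisson count, so no change of measure for processes is needed. Moreover, the bumps cover $D$, so one family serves for every point and every loss.

Apart from the construction of Lévy processes, we rely on two textbook results: Dynkin's formula (2.4) and Jackson's inequality (3.3).

### 1.4. Outline

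Section 2 records the mean and variance of the estimators. Section 3 contains the upper bound and Section 4 the lower bound. Lemma 3.1 and Theorem 4.1 are proved in the Appendix.

## 2. First Properties of the Estimators

Consider the finite measure

$$
\mu=\frac1T\sum_{i=1}^n\mathbb P\left(X_{t_i-t_{i-1}}\in\cdot\,\right).
$$

Since the increments are independent and stationary, every bounded measurable $\varphi$ satisfies

$$
\mathbb E\,\hat\beta(\varphi)=\mu(\varphi),\qquad \operatorname{Var}\hat\beta(\varphi)\le\frac{\mu(\varphi^2)}{T}.
\tag{2.1}
$$

As in [5], we measure the effect of discrete sampling by

$$
M(\delta)=\sup_{0<t\le\delta}\ \sup_{y\in D}\left|\frac1t\,\mathbb P(X_t\ge y)-\nu([y,\infty))\right| .
$$

The measure $\mu$ is a convex combination of the measures $t^{-1}\mathbb P(X_t\in\cdot\,)$ with $t\le\bar\pi$. Hence $H(y)=(\mu-\nu)([y,\infty))$ satisfies $|H|\le M(\bar\pi)$ on $D$. If $[y_0,y_1]\subset D$ and $\varphi\in C^1([y_0,y_1])$, integration by parts (compare [5, Lemma 3.2]) gives

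$$
\begin{aligned}
\left|\int_{[y_0,y_1)}\varphi\,d(\mu-\nu)\right|
&=\left|\varphi(y_0)H(y_0)-\varphi(y_1)H(y_1)+\int_{y_0}^{y_1}\varphi'H\right|\\
&\le\left(2\|\varphi\|_\infty+\|\varphi'\|_1\right)M(\bar\pi).
\end{aligned}
\tag{2.2}
$$

For open cells the same bound holds, with $H(y_0+)$ in place of $H(y_0)$.

To estimate $M$ we shall use the generator of $X$,

$$
\mathcal Lf(x)=\gamma f'(x)+\frac{\sigma^2}{2}f''(x)+\int\left(f(x+z)-f(x)-zf'(x)\mathbf 1_{\{|z|\le1\}}\right)\nu(dz).
\tag{2.3}
$$

Dynkin's formula, a consequence of Itô's formula (see, e.g., [8, (1.8)]), states that if $f$, $f'$ and $f''$ are bounded and continuous, then

$$
\mathbb Ef(X_t)=f(0)+\int_0^t\mathbb E\,\mathcal Lf(X_v)\,dv .
\tag{2.4}
$$

## 3. Choosing the Sieve

Let $s^\perp=\sum_{\varphi\in\mathcal G}\nu(\varphi)\varphi$ be the orthogonal projection of $s$ on $\mathcal S_{k,m}$. Then

$$
\mathbb E\|\hat s_m-s\|^2=\mathbb E\|\hat s_m-s^\perp\|^2+\|s^\perp-s\|^2 .
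\tag{3.1}
$$

In this section $C$ denotes constants depending only on $a,b,\alpha,p,k,R,L$.

### 3.1. The Variance Term

Put

$$
A=|\gamma|+\sigma^2+\int(1\wedge z^2)\,\nu(dz),\qquad \omega(\eta)=\sup_{y\in D}\nu([y-\eta,y+\eta]).
$$

**Lemma 3.1.** *There is an absolute constant $c_0$ such that, for all $\delta>0$ and $0<\eta\le\min(1,a/2)$,*

$$
M(\delta)\le\omega(\eta)+c_0A^2\delta\eta^{-4}.
$$

*In particular, $M(\delta)\to0$ as $\delta\to0$.*

The proof is in the Appendix.

**Proposition 3.2.** *If $\|s\|_{L^\infty(D)}<R$, then for all $T\ge1$, all $m\ge1$ and all partitions $\pi$,*

$$
\mathbb E\|\hat s_m-s^\perp\|^2\le C\left(\frac mT+m^2M(\bar\pi)^2\right).
\tag{3.2}
$$

*Proof.* Write $M=M(\bar\pi)$. Let $Q_0,\dots,Q_k$ be an orthonormal basis of the polynomials of degree at most $k$ in $L^2([0,1])$, and put $B=\max_l(\|Q_l\|_\infty+\|Q_l'\|_\infty)$. Take for $\mathcal G$ the $(k+1)m$ functions

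$$
\varphi(x)=h^{-1/2}Q_l\left(\frac{x-y_0}{h}\right)\mathbf 1_{[y_0,y_0+h)}(x),
$$

one for each $l$ and each cell. By (2.2), each satisfies $|\mu(\varphi)-\nu(\varphi)|\le2Bh^{-1/2}M$. Also,

$$
\sum_{\varphi\in\mathcal G}\varphi^2\le\frac{(k+1)B^2}{h}\mathbf 1_{[a,b)},\qquad \mu([a,b))\le R(b-a)+2M .
$$

Summing squared biases and variances by means of (2.1), we obtain

$$
\mathbb E\|\hat s_m-s^\perp\|^2\le\frac{(k+1)B^2}{h}\left(4mM^2+\frac{R(b-a)+2M}{T}\right).
$$

Now use $h=(b-a)/m$ and $2mM/T\le m^2M^2+T^{-2}\le m^2M^2+m/T$. ∎

### 3.2. The Approximation Error

Jackson's inequality for piecewise polynomials [3, Chapters 7 and 12] states that, for $f\in L^2(D)$,

$$
\inf_{P\in\mathcal S_{r-1,m}}\|f-P\|\le C_r\sup_{0<v\le h}\|\Delta_v^rf\|_{L^2([a,b-rv])}.
\tag{3.3}
$$

We have $k\ge r-1$, and $|s|_{\alpha,2}\le(b-a)^{1/2-1/p}|s|_{\alpha,p}$ by Hölder's inequality. Therefore

$$
\|s^\perp-s\|\le Cm^{-\alpha}\qquad\text{for } s\in\Theta(R,L).
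\tag{3.4}
$$

### 3.3. The Rate of Convergence

**Theorem 3.3.** *Let $X$ be any Lévy process with density $s\in\Theta(R,L)$, and let $T\ge1$ and $K>0$. Every partition of $[0,T]$ with $M(\bar\pi)\le K/T$ satisfies*

$$
\mathbb E\|\hat s_{m_T}-s\|^2\le C(1+K^2)\,T^{-2\alpha/(2\alpha+1)} .
\tag{3.5}
$$

*Moreover, there is $\delta_T>0$, depending on the law of $X$, such that the condition holds with $K=1$ whenever $\bar\pi\le\delta_T$.*

*Proof.* By (3.1), (3.2) and (3.4), the risk is at most

$$
C\left(m_T^{-2\alpha}+\frac{m_T}{T}+K^2\frac{m_T^2}{T^2}\right).
$$

Since $m_T\ge\frac12T^{1/(2\alpha+1)}$ and $m_T/T\le\psi_T^2\le1$, this gives (3.5). The last assertion follows from Lemma 3.1. ∎

The condition $M(\bar\pi)\le K/T$ is the one that defines the critical mesh in [5, Lemma 3.1]. Thus Theorem 3.3 contains Proposition 3.5 of that paper.

### 3.4. An Explicit Mesh

**Corollary 3.4.** *Let $s\in\Theta(R,L)$, and suppose that $s\le R'$ on $[a-\eta_0,b+\eta_0]$, where $0<\eta_0\le\min(1,a/2)$. Put $K=2R'\eta_0+c_0A^2\eta_0^{-4}$. Then $M(\delta)\le K\delta^{1/5}$ for $\delta\le1$. Consequently, (3.5) holds whenever $\bar\pi\le T^{-5}$.*

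*Proof.* Take $\eta=\eta_0\delta^{1/5}$ in Lemma 3.1 and use $\omega(\eta)\le2R'\eta$. ∎

The bound on $M$ does not use the smoothness of $s$. Boundedness near $D$ is also used in the proof of [5, Proposition 3.7]. Since $T^{-T/\rho}\le T^{-5}$ for $T\ge5\rho$, that proposition follows.

**Remark 3.5.** The mesh must depend on more than $R$ and $L$. Fix $\pi$ and $m$, and add $N\mathbf 1_{[b+1,b+2]}$ to $s$. This preserves membership in $\Theta(R,L)$. As $N\to\infty$, every increment tends to $+\infty$ in probability, so the risk of $\hat s_m$ tends to $\|s\|^2$. The supremum over the class in [5, (3.8)] must therefore be read with each process sampled below its own critical mesh. Remark 4.3 gives a class on which one partition works throughout.

## 4. Minimax Risk for Smooth Lévy Densities

We now observe the whole path $(X_t)_{0\le t\le T}$. The parameters $\gamma$ and $\sigma$ are arbitrary, fixed and known, and $\mathbb P_s$ denotes the law of the path when the Lévy density is $s$. Put $\Theta_*=\Theta(R,L)\cap\Theta_\alpha(L)$.

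**Theorem 4.1.** *Let $u>0$ and $0<\rho<R/2$. There is $c>0$ such that, for all large $T$, some finitely supported probability measure $\Pi_T$ on $\Theta_*$ satisfies*

$$
\int\mathbb P_s\left(|Z-s(x)|\ge u\psi_T\right)\Pi_T(ds)\ge c
\tag{4.1}
$$

*for every $x\in D$ and every real statistic $Z$ of the path. The densities in the support of $\Pi_T$ are bounded by $2\rho$ and vanish outside $D\cup(-D)$.*

The proof is in the Appendix.

Call a measurable function $\ell:\mathbb R\to[0,\infty)$ a *loss* if $\inf_{|v|\ge u}\ell(v)>0$ for some $u>0$. The losses in [5] are even, have convex sublevel sets and are not identically zero. They are therefore nondecreasing in $|v|$ and meet this requirement. Estimators below are jointly measurable in the path and in $x$.

**Corollary 4.2.** *Let $\Theta$ be any class of Lévy densities containing $\Theta_*$, and let $\ell$ be a loss. With the infimum taken over all estimators $\hat s$ based on $(X_t)_{0\le t\le T}$,*

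$$
\liminf_{T\to\infty}\ \inf_{\hat s}\ \inf_{x\in D}\ \sup_{s\in\Theta}\mathbb E_s\,\ell\left(T^{\alpha/(2\alpha+1)}(\hat s(x)-s(x))\right)>0,
\tag{4.2}
$$

$$
\liminf_{T\to\infty}\ T^{2\alpha/(2\alpha+1)}\inf_{\hat s}\ \sup_{s\in\Theta}\mathbb E_s\|\hat s-s\|^2>0.
\tag{4.3}
$$

*Proof.* Apply (4.1) to $Z=\hat s(x)$, with $u$ as in the definition of a loss. The supremum in (4.2) is then at least $c\inf_{|v|\ge u}\ell(v)$. Next take $u=1$. Since $\Pi_T$ does not depend on $x$, Tonelli's theorem gives

$$
\sup_{s\in\Theta}\mathbb E_s\|\hat s-s\|^2\ge\int_D\int\mathbb E_s(\hat s(x)-s(x))^2\,\Pi_T(ds)\,dx\ge c(b-a)\psi_T^2 .\qquad∎
$$

Take for $\Theta$ the class $\Theta_\alpha(L)$, its subclass of densities with $\|s\|_{L^\infty(D)}<R$, or $\Theta(R,L)$. This yields Theorem 4.1, Corollary 4.2 and Remark 4.3 of [5].

The common prior also closes a gap in [5]. In step (iv) of the proof of Corollary 4.2 there, the point $x$ is chosen as a function of $s$, and is then treated as fixed in a supremum over $s$. No such exchange occurs above.

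**Remark 4.3.** Fix $A_0,R'>0$ and $\eta_0$ as in Corollary 3.4. Consider all triplets with $s\in\Theta(R,L)$, $A\le A_0$, and $s\le R'$ on $[a-\eta_0,b+\eta_0]$. The upper bound of Corollary 3.4 is uniform over this class. If $\gamma=\sigma=0$ and $\rho$ is small, the class also contains the support of $\Pi_T$, on which $A\le4\rho(b-a)$. Its minimax risk is therefore of exact order $T^{-2\alpha/(2\alpha+1)}$, both under continuous observation and along any partitions with $\bar\pi\le T^{-5}$.

## Appendix A: Technical Proofs

Fix a nondecreasing $C^\infty$ function $G$ with $G=0$ on $(-\infty,0]$ and $G=1$ on $[1,\infty)$. Both proofs use it.

### Proof of Lemma 3.1

Write $\|f\|_{C^j}=\max_{i\le j}\|f^{(i)}\|_\infty$, and let $f$ be bounded with bounded derivatives of all orders. Taylor's formula in (2.3) gives $\|\mathcal Lf\|_\infty\le2A\|f\|_{C^2}$. By dominated convergence $\mathcal L$ commutes with differentiation, so $\|\mathcal L^2f\|_\infty\le4A^2\|f\|_{C^4}$. Applying (2.4) to $f$ and then to $\mathcal Lf$, we get

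$$
\mathbb Ef(X_t)=f(0)+t\,\mathcal Lf(0)+\int_0^t(t-v)\,\mathbb E\,\mathcal L^2f(X_v)\,dv .
$$

If $f$ vanishes near the origin, then $f(0)=0$ and $\mathcal Lf(0)=\nu(f)$. Hence

$$
\left|\frac1t\,\mathbb Ef(X_t)-\nu(f)\right|\le2A^2t\,\|f\|_{C^4}.
\tag{A.1}
$$

For $y\in D$, put

$$
f_-(x)=G\left(\frac{x-y}{\eta}\right),\qquad f_+(x)=G\left(\frac{x-y}{\eta}+1\right).
$$

These functions vanish on $(-\infty,a/2]$ and satisfy

$$
f_-\le\mathbf 1_{[y,\infty)}\le f_+,\qquad \nu(f_+-f_-)\le\omega(\eta),\qquad \|f_\pm\|_{C^4}\le\|G\|_{C^4}\,\eta^{-4}.
$$

Applying (A.1) to $f_+$ and $f_-$ proves the inequality, with $c_0=2\|G\|_{C^4}$. Finally, $\omega(\eta)\to0$ as $\eta\to0$, because $s$ is integrable on $[a/2,b+1]$. Letting first $\delta\to0$ and then $\eta\to0$ shows that $M(\delta)\to0$. ∎

### Proof of Theorem 4.1

**(i) The prior.** The function $g(v)=G(v+1)-G(v)$ is smooth and nonnegative, and vanishes outside $(-1,1)$. By telescoping, $\sum_{j\in\mathbb Z}g(v-j)=1$, and at most two terms of this sum are nonzero. For a constant $\kappa>0$ to be chosen, set

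$$
h=\kappa T^{-1/(2\alpha+1)},\qquad \varepsilon=4u\psi_T,\qquad g_j(z)=g\left(\frac{|z|}{h}-j\right)\mathbf 1_D(|z|).
$$

Let $J$ be the finite set of indices $j$ with $g_j\not\equiv0$. For $j\in J$, the mass $w_j=\int g_j$ lies in $(0,4h]$. Let $\Pi_T$ be the law of

$$
s_\theta=\sum_{j\in J}(\rho+\varepsilon\theta_j)\,g_j
$$

when $\theta$ is uniform on $\{0,1\}^J$. For large $T$ we have $\varepsilon\le\rho$, and so $0\le s_\theta\le2\rho<R$.

On $D$ we have $s_\theta(x)=\rho+\varepsilon F(x/h)$, where $F=\sum_{j\in J}\theta_jg(\cdot-j)$. Since $\|F^{(i)}\|_\infty\le2\|g^{(i)}\|_\infty$ for every $i$, there is $C_1$, depending only on $G$ and $\alpha$, such that for all $v>0$

$$
|\Delta_v^1F^{(q)}|\le C_1\min(1,v)\le C_1v^{\alpha-q},\qquad |\Delta_v^rF|\le C_1\min(1,v^r)\le C_1v^\alpha .
$$

By rescaling, the Hölder constant of $s_\theta^{(q)}$ on $D$ is at most $C_1\varepsilon h^{-\alpha}$, and $|s_\theta|_{\alpha,p}\le C_1(b-a)^{1/p}\varepsilon h^{-\alpha}$. As $\varepsilon h^{-\alpha}=4u\kappa^{-\alpha}$, we can fix $\kappa$, independently of $T$, so that both are less than $L$. Then every $s_\theta$ belongs to $\Theta_*$.

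**(ii) Reduction to one count.** Given $x\in D$, choose $j$ with $g_j(x)\ge1/2$. Fix all coordinates of $\theta$ other than $\theta_j$, and let $s^0,s^1$ be the densities with $\theta_j=0,1$.

Under $\mathbb P_{s^i}$, the path has the law of $Y+Y'$ with independent summands. Here $Y$ has triplet $\left(\gamma,\sigma^2,\sum_{l\ne j}(\rho+\varepsilon\theta_l)g_l(z)\,dz\right)$, and $Y'$ is compound Poisson with Lévy density $(\rho+i\varepsilon)g_j$. No drift correction arises, because $g_j$ is even.

The number of jumps of $Y'$ on $[0,T]$ has the Poisson distribution $p_i(\cdot)$ with mean $\Lambda_i=Tw_j(\rho+i\varepsilon)$. Given that there are $n$ jumps, their times and sizes are independent, the times uniform on $[0,T]$ and the sizes with density $g_j/w_j$. The conditional law $\mathbb Q_n$ of $Y+Y'$ therefore does not depend on $i$, and

$$
\mathbb P_{s^i}=\sum_{n\ge0}p_i(n)\,\mathbb Q_n,\qquad i=0,1.
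\tag{A.2}
$$

**(iii) Two Poisson laws.** Let $\Omega_i=\{|Z-s^i(x)|\ge u\psi_T\}$. Since $s^1(x)-s^0(x)\ge\varepsilon/2=2u\psi_T$, every path lies in $\Omega_0\cup\Omega_1$. Thus $\mathbb Q_n(\Omega_0)+\mathbb Q_n(\Omega_1)\ge1$, and (A.2) gives

$$
\mathbb P_{s^0}(\Omega_0)+\mathbb P_{s^1}(\Omega_1)\ge\sum_n\min(p_0,p_1)\ge\frac12\left(\sum_n\sqrt{p_0p_1}\right)^2=\frac12\,e^{-(\sqrt{\Lambda_1}-\sqrt{\Lambda_0})^2}.
$$

The second inequality is Cauchy–Schwarz, applied to $p_0p_1=\min(p_0,p_1)\max(p_0,p_1)$ together with $\sum_n\max(p_0,p_1)\le2$. The equality comes from summing the exponential series. Finally,

$$
\left(\sqrt{\Lambda_1}-\sqrt{\Lambda_0}\right)^2\le\frac{Tw_j\varepsilon^2}{4\rho}\le\frac{Th\varepsilon^2}{\rho}=\frac{16u^2\kappa}{\rho}.
$$

Averaging over the remaining coordinates of $\theta$ proves (4.1), with $c=\frac14\exp(-16u^2\kappa/\rho)$. ∎

## References

[1] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

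[2] Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes–Monograph Series* **55** 32–64.

[3] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[4] Duval, C. and Mariucci, E. (2020). Non-asymptotic control of the cumulative distribution function of Lévy processes. arXiv:2003.09281.

[5] Figueroa-López, J. E. (2009). Nonparametric estimation for Lévy models based on discrete-sampling. *IMS Lecture Notes–Monograph Series* **57** 117–146.

[6] Figueroa-López, J. E. (2011). Sieve-based confidence intervals and bands for Lévy densities. *Bernoulli* **17** 643–670.

[7] Figueroa-López, J. E. and Houdré, C. (2006). Risk bounds for the non-parametric estimation of Lévy processes. *IMS Lecture Notes–Monograph Series* **51** 96–116.

[8] Figueroa-López, J. E. and Houdré, C. (2009). Small-time expansions for the transition distributions of Lévy processes. *Stochastic Process. Appl.* **119** 3862–3889. Numbering follows arXiv:0809.0849.

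[9] Grenander, U. (1981). *Abstract Inference.* Wiley, New York.

[10] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

[11] Kutoyants, Y. A. (1998). *Statistical Inference for Spatial Poisson Processes.* Springer, New York.

[12] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[13] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[15] Ueltzhöfer, F. A. J. and Klüppelberg, C. (2011). An oracle inequality for penalised projection estimation of Lévy densities from high-frequency observations. *J. Nonparametr. Stat.* **23** 967–989.
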